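# Optimal Error Exponents for Testing the Constancy of the Variance of a Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion is observed at intervals $1/n$ on $[0,1]$. Corradi and White (1999) gave a test of constant variance whose power tends to one against time dependent and level dependent alternatives. We determine how fast the power can tend to one, and give a single test that attains the bound. The drift is unknown and grows sublinearly. The size is at most $\exp\{-(1+o(1))a_n\}$, where $(\log n)^3\le a_n\le n/(\log n)^2$ and $a_n/\sqrt n$ has a limit in $[0,\infty]$. Against a continuous, positive, time dependent variance, the smallest type II error is $\exp\{-(J+o(1))n\}$. Against a level dependent coefficient $\sigma(X_t)$ it is only $\exp\{-(K+o(1))n/a_n\}$. Here $\sigma$ is bounded away from zero and infinity and has a bounded, uniformly continuous derivative. Both constants are explicit, and $K>0$ exactly when $\sigma'(X_0)\ne0$. Against these level dependent alternatives, any test based only on squared increments has type II error at least $\exp(-C\sqrt n)$, even at a fixed size.

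## 1. Introduction

The price of an option depends on how the variance of the underlying asset is specified, and the benchmark specification is a constant. There are two classical departures from it. Under unconditional heteroskedasticity the variance is a function of time. Under conditional heteroskedasticity it is a function of the level of the process. Corradi and White (1999, Theorem 2.3; CW hereafter) construct a statistic $M_n$ that is asymptotically chi-square under constancy. It diverges under either alternative, provided the spot variance at one of the chosen evaluation times differs from the integrated variance. Thus, with diverging critical values, both error probabilities vanish.

In this paper we ask how fast they can vanish. As in CW, the time span is fixed, the sampling interval is $1/n$, and the alternative does not change with $n$. Our first contribution is a test whose error probabilities can be evaluated on the logarithmic scale. Our second is a matching bound for all tests. The test does not use the drift, the alternative, or the type of heteroskedasticity. These results need global conditions that CW do not impose: a drift of sublinear growth and, in the level dependent case, a bounded, nondegenerate coefficient with a bounded, uniformly continuous derivative.

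The two alternatives turn out to be very different. Let $\alpha_n$ be the prescribed size and $\beta_n$ the smallest type II error. For time dependent alternatives, $\beta_n$ is exponentially small in $n$. For level dependent alternatives, over the range of sizes in Assumption B below,
$$\log(1/\alpha_n)\,\log(1/\beta_n)=(K+o(1))\,n .$$
The intuition is that a path confined to an interval of length $\varepsilon$ reveals little about the variance function. Such a path has log probability of order $-\varepsilon^{-2}$ and carries information of order $n\varepsilon^2$. The path may also first move quickly to a level where $\sigma$ is flatter, so $K$ is not a local quantity.

Later work on this testing problem has concentrated on alternatives that approach the null. Hoffmann (2001) treats Lipschitz level dependent alternatives. Dette and Podolskij (2008) detect fixed directions at rate $n^{-1/2}$. Bull (2017) obtains nearly optimal detection rates for semimartingale alternatives. Brutsche and Riepl (2026) find the exact separation constant for time dependent alternatives of Hölder smoothness at most one. Those results and ours are complementary: they describe the smallest detectable departure, while we describe the smallest error against a given departure. On our criterion the comparison is strict. The constancy tests of CW, Dette and Podolskij, Bull, and Brutsche and Riepl use only squared increments. We show that such tests have type II error at least $\exp(-C\sqrt n)$ against our level dependent alternatives. When $\sigma'(X_0)\neq0$, our test achieves $\exp\{-cn/(\log n)^3\}$ with vanishing size.

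Large deviations of realized variance have been studied by Djellout, Guillin and Wu (1999) and by Kanaya and Otsu (2012). We know of no earlier determination of optimal testing exponents when the variance depends on the observed level. Several of our ideas are borrowed. The use of a likelihood ratio over a rich family to obtain a universally optimal test is due to Hoeffding (1965). Geometric mixtures of two densities are used as in Chernoff (1952) and Blahut (1974), and our time dependent result is a version of Stein's lemma. The two terms that make up $K$ are an Agmon distance and a harmonic oscillator ground state energy, both familiar from semiclassical analysis (Agmon 1982; Simon 1983, 1984).

Section 2 presents the test and the main theorem. Section 3 gives the bounds for other tests, and Section 4 concludes. Proofs are in the Appendix.

## 2. Testing for a Constant Variance with Vanishing Size

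Let $W$ be a standard Brownian motion. The initial value is non-random, and we translate it to $X_0=0$.

**ASSUMPTION A.** The drift $b$ is Borel and locally bounded, and $b(x)/x\to0$ as $|x|\to\infty$.

We consider three data generating processes (DGPs). Each has a weak solution that is unique in law.

**DGP 2.1.** $dX_t=b(X_t)dt+\sqrt\theta\,dW_t$, where $\theta>0$ is unknown.

**DGP 2.2.** $dX_t=b(X_t)dt+\sigma(t)dW_t$, where $\sigma$ is continuous and positive on $[0,1]$.

**DGP 2.3.** $dX_t=b(X_t)dt+\sigma(X_t)dW_t$, where $0<\inf\sigma\le\sup\sigma<\infty$ and $\sigma'$ is bounded and uniformly continuous.

We write $P_\theta$ for probabilities under the null and $P_\sigma$ under an alternative. The data are $x_i=X_{i/n}$, or equivalently $Y_i=\sqrt n(x_i-x_{i-1})$, $i=1,\dots,n$. The critical value $a_n$ satisfies the following.

**ASSUMPTION B.** For large $n$, $(\log n)^3\le a_n\le n/(\log n)^2$. Also $a_n/\sqrt n\to\gamma\in[0,\infty]$.

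Put $m=\lceil\log a_n\rceil$ and $w=1/\lceil m\sqrt{a_n}\rceil$. Divide $\{1,\dots,n\}$ into $m$ consecutive blocks whose lengths differ by at most one. Divide the real line into intervals of length $w$ covering $[-m,m)$, and two half-lines. Given a break date $\nu\in\{0,\dots,n\}$, assign observation $i$ to a *cell* according to its block, the interval containing $x_{i-1}$, and whether $i\le\nu$.

Let $\mathcal Q_n$ be the set of joint densities of $Y=(Y_1,\dots,Y_n)$ under which, for some $\nu$,
$$Y_i\mid\text{past}\sim N(\mu_0+\mu_1x_{i-1},\ \omega),\qquad |\mu_0|,|\mu_1|\le n,\quad 1/n\le\omega\le n,$$
with separate parameters in each cell. These are threshold autoregressions (Tong and Lim 1980). With $p_\theta$ denoting the $N(0,\theta)$ density, our statistic is
$$T_n=\max_{q\in\mathcal Q_n}\log q(Y)-\max_{\theta>0}\sum_{i=1}^n\log p_\theta(Y_i).$$
We reject when $T_n>a_n$.

Apart from the parameter bounds, $T_n$ equals $\max_\nu\frac12\sum_AN_A\log(\hat\sigma_n^2/\hat s_A^2)$. Here $\hat\sigma_n^2=n^{-1}\sum Y_i^2$, $N_A$ is the number of observations in cell $A$, and $\hat s_A^2$ is their mean squared least squares residual. Thus $T_n$ compares the realized variance with local estimators similar to that of Florens-Zmirou (1993). The fitted means allow it also to reject paths that are too confined, or move too fast, to be plausible under the null.

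We now define the exponents. For DGP 2.2 let
$$J=\tfrac12\Big\{\int_0^1\log\sigma^2(t)\,dt+\log\int_0^1\sigma^{-2}(t)\,dt\Big\}.$$
By Jensen's inequality, $J>0$ unless $\sigma$ is constant.

For $v,\theta>0$ and $s\in[0,1]$, let
$$\tau_s(v,\theta)=\Big(\frac sv+\frac{1-s}\theta\Big)^{-1},\qquad D_s(v,\theta)=\frac{s\log v+(1-s)\log\theta-\log\tau_s(v,\theta)}{2s(1-s)},$$
with $D_0$ and $D_1$ defined by continuity. For DGP 2.3 put
$$d(s,\theta,y)=\left|\int_0^y\sqrt{\frac{2D_s(\sigma^2(x),\theta)}{\tau_s(\sigma^2(x),\theta)}}\,dx\right|,\qquad H(s,y)=d(s,\sigma^2(y),y)+\frac{|\sigma'(y)|}{\sqrt2}.$$
The first term of $H$ is the cost of moving to the level $y$, and the second is the cost of staying there. Let $s(z)=\gamma^2/(\gamma^2+z^2)$, with $s(z)=1$ if $\gamma=\infty$, and define
$$K(y)=\sup_{z>0}\{zH(s(z),y)-z^2\},\qquad K=\inf_{y\in\mathbb R}K(y).$$
When $\gamma=0$ this is $K=\frac14\inf_yH(0,y)^2$. When $\gamma=\infty$ it is $K=\frac14\inf_yH(1,y)^2$.

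**PROPOSITION 2.1.** *In DGP 2.3, $0\le K\le K(0)=\sigma'(0)^2/8$. If $\sigma'(0)\ne0$, then $K>0$. If in addition $\sigma''(0)$ exists and is nonzero, then $K<K(0)$.*

Our main result follows.

**THEOREM 2.2.** *Let Assumptions A and B hold.*

*(i) Under DGP 2.1, for every $\theta>0$,*
$$\limsup_{n\to\infty}a_n^{-1}\log P_\theta(T_n>a_n)\le-1 .$$

*(ii) Under DGP 2.2,*
$$\lim_{n\to\infty}\frac1n\log P_\sigma(T_n\le a_n)=-J .$$

*(iii) Under DGP 2.3,*
$$\lim_{n\to\infty}\frac{a_n}n\log P_\sigma(T_n\le a_n)=-K .$$

The global conditions are not needed for consistency. Suppose only that $b$ is locally bounded, $\sigma$ is continuous and positive, and $X$ does not explode. The size tends to zero by (i) and localization. Under an alternative, write $v_t$ for the spot variance. Take $q$ with zero means and with variances equal to a value of $\sigma^2$ in each cell. Convergence of weighted quadratic variation then gives
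$$T_n/n\ge\tfrac12\Big\{\log\int_0^1v_t\,dt-\int_0^1\log v_t\,dt\Big\}-o_p(1).$$
So the test is consistent on the event that $v_t$ is not constant, and no evaluation times have to be chosen.

## 3. Bounds on the Power of Other Tests

A test is now any function $\phi_n$ of the data with values in $[0,1]$, giving the probability of rejection. It may depend on $b$ and $\sigma$. Consider the size requirement
$$\limsup_{n\to\infty}a_n^{-1}\log E_\theta\phi_n\le-1.\tag{3.1}$$

**THEOREM 3.1.** *Let Assumption A hold. Suppose $a_n\to\infty$, $a_n/n\to0$ and $a_n/\sqrt n\to\gamma\in[0,\infty]$.*

*(i) If (3.1) holds for every $\theta$, then under DGP 2.2,*
$$\liminf_{n\to\infty} \frac1n\log E_\sigma(1-\phi_n)\ge-J.$$

*(ii) Under DGP 2.3, if (3.1) holds at $\theta=\sigma^2(y)$, then*
$$\liminf_{n\to\infty}\frac{a_n}n\log E_\sigma(1-\phi_n)\ge-K(y).$$
*If (3.1) holds for every $\theta$, the limit inferior is therefore at least $-K$.*

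Thus $T_n$ has the optimal exponent against every alternative in DGPs 2.2 and 2.3 simultaneously. Taking $y=0$ and letting $a_n$ grow slowly also shows that no test with vanishing size has an exponentially small type II error under DGP 2.3.

The next result applies to $M_n$ and to the other constancy tests compared with ours in the Introduction.

**THEOREM 3.2.** *Let Assumption A hold and let $\sigma$ be as in DGP 2.3. Suppose $\phi_n$ depends only on $(Y_1^2,\dots,Y_n^2)$, and $\limsup E_\theta\phi_n<1$ at $\theta=\sigma^2(0)$. Then there is $C<\infty$ such that $E_\sigma(1-\phi_n)\ge\exp(-C\sqrt n)$ for all large $n$.*

Hence, if $\sigma'(0)\ne0$ and Assumption B holds with $\gamma=0$, the logarithm of the type II error of $T_n$ is of strictly larger order than that of any such test.

## 4. Concluding Remarks

Under the stated conditions, the consistency statements in Theorem 2.3 of CW can be replaced by exact and optimal error exponents. Against conditional heteroskedasticity, the logarithms of the two errors trade off through their product.

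The results are asymptotic, and we make no claim about small samples. When $\sigma'(0)=0$ we show that $K=0$, but do not determine the exact order of the type II error. We also do not treat optimal exponents at a fixed size, drifts of linear growth, or general parametric nulls.

## Appendix

Write $a=a_n$, $r=n/a$ and $v=\sigma^2$. Constants $C$ do not depend on $n$.

With $u=\log(v/\theta)$, the numerator of $D_s$ is $su+\log(1-s+se^{-u})$. Taylor's formula in $u$ gives
$$D_s(v,\theta)=u^2c(s,u),\qquad c(s,u)=\frac12\int_0^1\frac{(1-\rho)e^{-\rho u}}{(1-s+se^{-\rho u})^2}\,d\rho.\tag{A.1}$$
The function $c$ is smooth and positive on $[0,1]\times\mathbb R$, and $c(s,0)=1/4$. Also $D_0(v,\theta)=\frac12\{\theta/v-1-\log(\theta/v)\}$. Therefore
$$J=\min_\theta\int_0^1D_0(v(t),\theta)\,dt,$$
with the minimum attained at $\theta^*=1/\int_0^1v(t)^{-1}dt$.

For $0<s<1$, put $\lambda=(1-s)/s$, $\eta=\sqrt{s(1-s)}$ and $\tau=\tau_s(v,\theta)$. For real $g$, let $q$ be the $N(-\eta\tau g,\tau)$ density. Completing the square gives
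$$p_v(\zeta)^sp_\theta(\zeta)^{1-s}e^{-\eta g\zeta}=q(\zeta)\exp\{s(1-s)(\tau g^2/2-D_s(v,\theta))\}.$$
Raising this to the power $1/s=1+\lambda$ yields
$$p_v(\zeta)\Big\{\frac{p_\theta(\zeta)}{q(\zeta)}\Big\}^\lambda e^{-\sqrt\lambda g\zeta}=q(\zeta)\exp\{(1-s)(\tau g^2/2-D_s(v,\theta))\}.\tag{A.2}$$

For DGP 2.3 we use, for a fixed $z>0$, the choice
$$\lambda=z^2n/a^2,\qquad s_n=1/(1+\lambda),\qquad \eta=\sqrt{s_n(1-s_n)}.\tag{A.3}$$
Then $s_n\to s(z)$ and $\lambda a=z^2r$. Since $a\to\infty$ and $r\to\infty$, we also have $a(1-s_n)\to\infty$ and $\eta\sqrt n\to\infty$.

**PROOF OF PROPOSITION 2.1.** We have
$$\tfrac14\min_sH(s,y)^2\le K(y)\le\tfrac14\max_sH(s,y)^2,$$
which gives the value of $K(0)$. If $\sigma'(0)\ne0$, then $|\sigma'|$ is bounded away from zero on some $[-\delta,\delta]$. This bounds $H$ below for $|y|\le\delta$. For $|y|>\delta$, (A.1) bounds $d$ below by a positive multiple of
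$$\min_\pm\inf_\theta\Big|\int_0^{\pm\delta}|\log(v(x)/\theta)|\,dx\Big|>0.$$
Finally, $d(s,v(y),y)=O(y^2)$ uniformly in $s$ as $y\to0$. If also $\sigma''(0)\ne0$, then $|\sigma'(y)|$ decreases linearly on one side of zero, so $K(y)<K(0)$ for some small $y$. ∎

Let $\bar P$ be the law under which $Y_i$, given the past, is centered normal. Its variance is $\theta$ in DGP 2.1, $n\int_{(i-1)/n}^{i/n}v(t)dt$ in DGP 2.2, and $v(x_{i-1})$ in DGP 2.3. The next lemma allows us to work under $\bar P$ in all remaining proofs.

**LEMMA A.1.** *Let $c_n\to\infty$, with $c_n=o(n)$ in the case of DGP 2.3. For statistics $0\le\phi_n\le1$, the sequences $c_n^{-1}\log E\phi_n$ and $c_n^{-1}\log\bar E\phi_n$ have the same limit inferior and the same limit superior.*

**PROOF.** In DGPs 2.1 and 2.2, $\bar P$ is the law of the sample without drift. Without drift, $\sup_t|X_t|$ has Gaussian tails, so $\int_0^1b(X_t)^2dt$ has all exponential moments by Assumption A. The Girsanov density therefore has moments of every real order. By Hölder's inequality, for every $p>1$,
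$$E\phi_n\le C_p(\bar E\phi_n)^{1-1/p},\qquad \bar E\phi_n\le C_p(E\phi_n)^{1-1/p}.\tag{A.4}$$
Let $n\to\infty$ and then $p\to\infty$.

In DGP 2.3 let $F(x)=\int_0^x1/\sigma$. The process $F(X)$ has unit variance and drift $(b/\sigma-\sigma'/2)\circ F^{-1}$, which satisfies Assumption A. By the preceding argument we may replace $X$ by $F^{-1}(W)$. The conditional density of $Y_i$ given $x_{i-1}=x$ is then
$$F'(x+\zeta/\sqrt n)\;p_1\big(\sqrt n\{F(x+\zeta/\sqrt n)-F(x)\}\big)=p_{v(x)}(\zeta)e^{\ell(x,\zeta)}.$$
Since $F'$ is Lipschitz and bounded away from zero and infinity, $|\ell|\le Cn^{-1/2}(|\zeta|+|\zeta|^3)$.

Put $\delta_n=(c_n/n)^{1/4}$ and $\Omega_n=\{\max_i|Y_i|\le\delta_n\sqrt n\}$. Under both laws, $\Omega_n^c$ has probability at most $2n\exp(-\sqrt{nc_n}/C)$. This is eventually smaller than $e^{-Mc_n}$ for every $M$.

For $|\zeta|\le\delta_n\sqrt n$ we have $|\ell|\le C\delta_n(1+\zeta^2)$. For fixed real $p$,
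$$|e^{p\ell}-1-p(e^\ell-1)|\le C_p\ell^2e^{(|p|+1)|\ell|}.$$
Both densities integrate to one and have tails of mass $o(1/n)$ outside this range. Hence, uniformly in $x$,
$$\int_{|\zeta|\le\delta_n\sqrt n}p_{v(x)}(\zeta)e^{p\ell(x,\zeta)}d\zeta\le1+C_p/n.$$
By iteration, the likelihood ratio restricted to $\Omega_n$ has bounded moments of every real order. So (A.4) holds for $\phi_n1_{\Omega_n}$, which suffices. ∎

For the next lemma, consider DGP 2.3. Fix $z>0$ and a sequence $\theta_n\to\theta>0$, and use (A.3). Put
$$s=s(z),\qquad u(x)=\log\frac{v(x)}\theta,\qquad \bar k(x)=\sqrt{\frac{2c(s,u(x))}{\tau_s(v(x),\theta)}}.$$
The integrand defining $d(s,\theta,\cdot)$ is $\bar k|u|$. At a zero of $u$,
$$\theta\bar k|u'|/2=|\sigma'|/\sqrt2.\tag{A.5}$$

Given a smooth function $k$ with compact support, let $g_n$ be the piecewise linear interpolant of $k\log(v/\theta_n)$ on the grid $w\mathbb Z$. Let $G_n(x)=\int_0^xg_n$. Then $g_n'\to(ku)'$ uniformly off the grid, and $G_n\to\int_0^{\cdot} ku$ uniformly.

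For $x\in[-m,m)$, let $\bar v$ be the value of $v$ at the left end of the grid interval containing $x$, and let $\bar\tau=\tau_{s_n}(\bar v,\theta_n)$. Let $q_n(\cdot|x)$ be the $N(-\eta\bar\tau g_n(x),\bar\tau)$ density. On the two half-lines take $q_n=p_{\theta_n}$. For large $n$ this kernel has the form allowed in $\mathcal Q_n$.

**LEMMA A.2.** *Let $I$ be a compact interval and $h$ a real number. Suppose $|k|<\bar k$ on $I$, and $\theta ku'/2>h$ at every zero of $u$ in $I$. Then, for large $n$ and all $x$ in a fixed neighborhood of $I$,*
$$\int p_{v(x)}(\zeta)\Big\{\frac{p_{\theta_n}(\zeta)}{q_n(\zeta|x)}\Big\}^\lambda e^{-zr\{G_n(x+\zeta/\sqrt n)-G_n(x)\}}\,d\zeta\le e^{-zh/a}.\tag{A.6}$$

**PROOF.** By compactness, the hypotheses persist when $I$ is slightly enlarged. So it suffices to treat $x\in I$. All estimates below are uniform in $x$.

Write $\bar u=\log(\bar v/\theta_n)$, so that $g_n(x)=k(x)\bar u+O(w)$. Since $zr/\sqrt n=\sqrt\lambda$, (A.2) shows that the integral equals
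$$\exp\{(1-s_n)(\bar\tau g_n^2/2-D_{s_n}(\bar v,\theta_n))\}\;E_{q_n}e^{U-V},$$
where
$$U=\log\frac{p_{v(x)}(\zeta)}{p_{\bar v}(\zeta)},\qquad V=\frac za\,\zeta^2\int_0^1(1-\rho)\,g_n'(x+\rho\zeta/\sqrt n)\,d\rho .$$
By (A.1) and the strict inequality $|k|<\bar k$, there is $\delta>0$ such that
$$\bar\tau g_n^2/2-D_{s_n}(\bar v,\theta_n)\le-2\delta\bar u^2+Cw^2 .$$

We have $|U|+|V|\le C(w+1/a)(1+\zeta^2)$ and $w^2=o(1/a)$. The mean and variance of $q_n$ are bounded. Hence
$$\log E_{q_n}e^{U-V}=E_{q_n}U-E_{q_n}V+o(1/a).$$

Next, $E_{q_n}\zeta^2=\bar\tau+\eta^2\bar\tau^2g_n^2$, $\eta^2\le1-s_n$, and $\bar v/\bar\tau=1+(1-s_n)(e^{\bar u}-1)$. Therefore
$$E_{q_n}U=\frac12\Big(1-\frac{\bar v}{v(x)}\Big)\Big(\frac{E_{q_n}\zeta^2}{\bar v}-1\Big)+O(w^2)\le C(1-s_n)w|\bar u|+Cw^2.$$
This is at most $\delta(1-s_n)\bar u^2+C'w^2$. By uniform continuity of $(ku)'$,
$$E_{q_n}V=\frac z{2a}\{(ku)'(x)E_{q_n}\zeta^2+o(1)\}.$$

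Thus $a$ times the logarithm of the integral is at most
$$-\delta a(1-s_n)\bar u^2-\frac z2(ku)'(x)E_{q_n}\zeta^2+o(1).$$
Evaluate this along any sequence of points converging to some $x\in I$. If $u(x)\ne0$, it tends to $-\infty$. If $u(x)=0$, then $E_{q_n}\zeta^2\to\theta$, and its limit superior is at most $-z\theta k(x)u'(x)/2<-zh$. Compactness gives (A.6). ∎

**PROOF OF THEOREM 2.2.** We prove (i) and the upper bounds in (ii) and (iii). The matching lower bounds then follow from Theorem 3.1, which is proved independently below.

*Part (i).* We have $T_n\le\max_q\log\{q(Y)/\prod_ip_\theta(Y_i)\}$. Outside an event of probability at most $2ne^{-n^2/(2\theta)}$, all $|Y_i|\le n$. The derivatives of $\log q(Y)$ in the cell parameters are then bounded by a fixed power of $n$.

There are $O(m^3\sqrt a)$ parameters and $n+1$ break dates. So the maximum is within 1 of the maximum over a deterministic set of $\exp\{O(m^3\sqrt a\log n)\}$ densities. This number is $e^{o(a)}$, because $\log n\le a^{1/3}$. By Markov's inequality, each likelihood ratio exceeds $e^{a-1}$ with probability at most $e^{1-a}$. A union bound gives (i).

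*A reduction for (ii) and (iii).* Under $\bar P$, $\hat\sigma_n^2$ lies between $(\inf v)\chi_n^2/n$ and $(\sup v)\chi_n^2/n$. So for any $B$ there is $M$ such that $\hat\sigma_n^2\notin[1/M,M]$ with probability at most $2e^{-Bn}$.

Inside this interval, rounding $\hat\sigma_n^2$ to a grid of mesh $1/n$ changes the null log likelihood by $O(1/n)$. Acceptance then implies, for one of $O(n)$ values $\theta_n$, the event
$$\mathcal E_n=\Big\{q(Y)\le e^{a+1}\prod_ip_{\theta_n}(Y_i)\ \text{ for all }q\in\mathcal Q_n\Big\}.$$
Since $\log n=o(r)$, we may keep only the most probable of these events. Passing to subsequences, it suffices to bound $\bar P(\mathcal E_n)$ when $\theta_n\to\theta>0$.

*Part (ii).* Fix $s\in(0,1)$ and let $\lambda=(1-s)/s$. In each time block give $q$ mean zero and variance $\tau_s(\bar v,\theta_n)$, where $\bar v$ is the value of $v$ at the start of the block. Markov's inequality, (A.2) with $g=0$, and uniform continuity of $v$ give
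$$\bar P(\mathcal E_n)\le e^{\lambda(a+1)}\,\bar E\Big\{\frac{\prod_ip_{\theta_n}(Y_i)}{q(Y)}\Big\}^\lambda=\exp\Big\{-n(1-s)\int_0^1D_s(v(t),\theta)dt+o(n)\Big\}.$$
Let $s\to0$ and use $\int_0^1 D_0(v(t),\theta)dt\ge J$.

*Part (iii).* Let $Z=\{x:u(x)=0\}$. Given $z$, $y$ and $\varepsilon>0$, we can choose a smooth $k_0$, with compact support strictly between $0$ and $y$ and disjoint from $Z$, such that
$$|k_0|<\bar k,\qquad\int_0^yk_0u\le-d(s,\theta,y)+\varepsilon.\tag{A.7}$$
To do so, approximate $-\operatorname{sign}(yu)\bar k$. If $y=0$, take $k_0=0$. Now fix $R>0$ and distinguish two kinds of sample.

*Samples that leave $[-R,R]$.* Let $\nu$ be the first index with $|x_\nu|>R$, and consider exit to the right. Apply Lemma A.2 with $I=[-R,R]$, $h=-\varepsilon$, and $k=k_0$ chosen for $y=R$. Then
$$S_i=\prod_{l\le i}\Big\{\frac{p_{\theta_n}(Y_l)}{q_n(Y_l|x_{l-1})}\Big\}^\lambda\exp\{-zrG_n(x_i)+zhi/a\},$$
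stopped at $\nu$, is a nonnegative supermartingale with $S_0=1$.

For each possible value of $\nu$, the density that uses $q_n$ up to $\nu$ and $p_{\theta_n}$ afterwards belongs to $\mathcal Q_n$. So on $\mathcal E_n\cap\{\nu\le n,\ x_\nu>R\}$,
$$\log S_\nu\ge-\lambda(a+1)+zr\{d(s,\theta,R)-2\varepsilon-o(1)\}.$$
Apply Markov's inequality, and recall that $\lambda a=z^2r$ and that $\varepsilon$ and $z$ are arbitrary. The probability of this event is at most $\exp\{-r(K_R^+-o(1))\}$, where
$$K_R^\pm=\sup_{z>0}\{z\,d(s(z),\theta,\pm R)-z^2\}.$$
Exit to the left gives $K_R^-$ in the same way.

These quantities increase with $R$, and we claim their limits are at least $K$. If $\int_0^\infty|u|=\infty$, then $K_R^+\to\infty$. Otherwise, uniform continuity of $u'$ forces $u'(x)\to0$ as $x\to\infty$. Integrability also gives points $y_l\to\infty$ with $y_lu(y_l)\to0$.

The integrand in $d$ is Lipschitz in $\log\theta$ on compact sets, uniformly in $s$ and $x$. Hence
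$$\sup_s|H(s,y_l)-d(s,\theta,y_l)|\le Cy_l|u(y_l)|+|\sigma'(y_l)|\to0.$$
Both functions are bounded, so the suprema over $z$ can be restricted to a bounded set. Thus $K_{y_l}^+=K(y_l)+o(1)\ge K-o(1)$. The same argument applies to $K_R^-$.

*Samples that stay in $[-R,R]$.* Round $\min_ix_i$ and $\max_ix_i$ to a grid of mesh $1/n$. There are $O(n^2)$ possibilities. Keeping the most probable one and passing to a subsequence, we may restrict $\mathcal E_n$ to samples whose minimum and maximum converge to the endpoints of a fixed interval $I\ni0$.

If $Z\cap I$ is empty, Lemma A.2 applies with $k=0$ and any $h$. The supermartingale $S_i$ then shows that the probability is eventually smaller than $e^{-Mr}$ for every $M$.

Otherwise, let $y$ minimize $|\sigma'|$ on $Z\cap I$. Fix $z$ and $\varepsilon$, put $h=|\sigma'(y)|/\sqrt2-\varepsilon$, and choose $k_0$ as in (A.7). We also need a smooth, compactly supported $k_1$, with support disjoint from that of $k_0$, such that
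$$|k_1|<\bar k,\qquad \int|k_1u|<\varepsilon,\qquad \theta k_1u'/2>h\ \text{ on }Z\cap I.$$
If $\sigma'(y)=0$, take $k_1=0$. If not, all zeros in $I$ are simple, so there are finitely many. By (A.5), a sum of narrow bumps at these zeros, with heights close to $\operatorname{sign}(u')\bar k$, will do. Both $k_0+k_1$ and $k_1$ satisfy the hypotheses of Lemma A.2.

Fix a point strictly between the support of $k_0$ and $y$, and let $\nu$ be the first index at which the sample passes it. Take $\nu=0$ if $k_0=0$. For the samples under consideration, $\nu\le n$ when $n$ is large.

Use the kernel built from $k_0+k_1$ for $i\le\nu$, and the kernel built from $k_1$ afterwards. Call the resulting conditional densities $q_{n,i}$. Let $G_{0,n}$ and $G_{1,n}$ correspond to $k_0$ and $k_1$. Since $G_n$ is linear in $k$, Lemma A.2 shows that
$$\prod_{l\le i}\Big\{\frac{p_{\theta_n}(Y_l)}{q_{n,l}(Y_l)}\Big\}^\lambda\exp\{-zrG_{0,n}(x_{i\wedge\nu})-zrG_{1,n}(x_i)+zhi/a\}$$
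is a supermartingale when stopped on leaving a fixed neighborhood of $I$.

On our event it is not stopped, and its logarithm at $i=n$ is at least
$$r\{zH(s(z),y)-z^2-3z\varepsilon-o(1)\}.$$
Here we used $\theta=v(y)$ and the fact that every break date is allowed in $\mathcal Q_n$. As $\varepsilon$ and $z$ are arbitrary, the probability is at most $\exp\{-r(K(y)-o(1))\}$, and $K(y)\ge K$.

Combining the two kinds of sample,
$$\limsup r^{-1}\log\bar P(\mathcal E_n)\le-\min(K,K_R^+,K_R^-).$$
Letting $R\to\infty$ completes the proof. ∎

For the lower bounds, fix $y$ in DGP 2.3 and put
$$\theta=v(y),\qquad u=\log(v/\theta),\qquad j(x)=\frac{x-y}{\sqrt{1+(x-y)^2}}.$$
Let $\mathcal U$ be the space of bounded, uniformly continuous functions on $\mathbb R$. The ratio $u/j$, extended by continuity at $y$, belongs to $\mathcal U$.

**LEMMA A.3.** *Use (A.3), and let $\kappa\in\mathcal U$ satisfy $\inf\kappa>0$. Let $Q_n$ be the law under which*
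$$Y_i\mid\text{past}\sim N\big(-\eta(\kappa j)(x_{i-1}),\ \tau_{s_n}(v(x_{i-1}),\theta)\big).$$
*Then $\eta n^{-1/2}E_{Q_n}\sum_i j(x_{i-1})^2\le C$. Moreover, for every $\chi\in\mathcal U$, in $Q_n$-probability,*
$$\frac\eta{\sqrt n}\sum_{i=1}^n(\chi j^2)(x_{i-1})\to L(\chi):=\int_y^0\frac{\chi j}\kappa\,dx+\frac{\theta\chi(y)}{2\kappa(y)}.$$

**PROOF.** Let $\Psi_0(x)=\sqrt{1+(x-y)^2}-1$. Then $\Psi_0'=j$ and $0\le\Psi_0''\le1$, so
$$E[\Psi_0(x_i)\mid\text{past}]\le\Psi_0(x_{i-1})-(\inf\kappa)\,\eta n^{-1/2}j(x_{i-1})^2+C/n.\tag{A.8}$$
Summing gives the first claim. Since $\eta\sqrt n\to\infty$, it follows that $n^{-1}E\sum_ij(x_{i-1})^2\to0$.

For any $\delta>0$ we can therefore choose indices $i_n\ge(1-\delta)n$ with $x_{i_n}\to y$ in probability. By (A.8), $E[\Psi_0(x_n)\mid x_{i_n}]\le\Psi_0(x_{i_n})+C\delta$. Hence $x_n\to y$ in probability.

Suppose first that $\chi/\kappa$ is smooth with bounded derivatives, and let $\Psi'=\chi j/\kappa$. Taylor's formula gives
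$$\Psi(x_n)-\Psi(0)=\frac1{\sqrt n}\sum_i\Psi'(x_{i-1})Y_i+\frac1{2n}\sum_i\Psi''(x_{i-1})Y_i^2+O_p(n^{-1/2}).$$
The first term on the right is $-\eta n^{-1/2}\sum_i(\chi j^2)(x_{i-1})$ plus a martingale. The variance of the martingale is at most $Cn^{-1}E\sum_ij(x_{i-1})^2\to0$.

The second term tends to $\theta\Psi''(y)/2$, because
$$\Psi''(x)E[Y_i^2\mid x_{i-1}=x]=\theta\Psi''(y)+O(|j(x)|)$$
and the $Y_i$ have bounded fourth moments. Since $\Psi''(y)=\chi(y)/\kappa(y)$, the limit follows. For general $\chi$, approximate $\chi/\kappa$ uniformly by such smooth functions and use the first claim. ∎

**PROOF OF THEOREM 3.1.** We use a standard change of measure. Suppose that, with $Q_n$-probability tending to one,
$$\log\frac{dQ_n}{d\bar P_\theta}\le(1-\delta)a,\qquad\log\frac{dQ_n}{d\bar P_\sigma}\le B_n,\tag{A.9}$$
for some $\delta>0$. Then (3.1) and Lemma A.1 give $E_{Q_n}\phi_n\le e^{(1-\delta)a}\bar E_\theta\phi_n+o(1)\to0$. Consequently,
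$$\bar E_\sigma(1-\phi_n)\ge e^{-B_n}(1-o(1)).$$

*Part (i).* Take $\theta=\theta^*$ and $Q_n=\bar P_{\theta^*}$. By Chebyshev's inequality, (A.9) holds with $B_n=n(J+\varepsilon)$ for any $\varepsilon>0$.

*Part (ii).* Fix $\varepsilon\in(0,1)$. Write $\tau_s$ and $D_s$ for their values at $(v(x),\theta)$, and let $\mathrm{kl}(\rho)=(\rho-1-\log\rho)/2$. Define
$$\kappa_s=\sqrt{2\tau_s(D_s/j^2+\varepsilon)},$$
$$\chi_s^0=\frac{(1-s)\kappa_s^2}{2\theta}+\frac{\mathrm{kl}(\tau_s/\theta)}{sj^2},\qquad \chi_s^1=\frac{s\kappa_s^2}{2v}+\frac{\mathrm{kl}(\tau_s/v)}{(1-s)j^2}.$$

We have $\theta/\tau_s=1+s(e^{-u}-1)$ and $v/\tau_s=1+(1-s)(e^u-1)$. So the two $\mathrm{kl}$ terms are $s^2u^2$ and $(1-s)^2u^2$ times smooth functions of $(s,u)$. It follows that $\kappa_s$, $\chi_s^0$ and $\chi_s^1$ extend to continuous maps from $s\in[0,1]$ into $\mathcal U$, with the supremum norm. Let $L_s$ be the positive linear functional of Lemma A.3 for $\kappa=\kappa_s$.

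Direct calculation gives $(1-s)\mathrm{kl}(\tau_s/\theta)+s\,\mathrm{kl}(\tau_s/v)=s(1-s)D_s$. Therefore
$$\chi_s^0+\chi_s^1=\frac{\kappa_s^2}{2\tau_s}+\frac{D_s}{j^2}\le\frac{\kappa_s^2}{\tau_s}.$$
By (A.1), $\kappa_s(y)^2=2\sigma'(y)^2+2\theta\varepsilon$. Hence
$$L_s(\chi_s^0)+L_s(\chi_s^1)\le\left|\int_0^y\sqrt{\frac{2(D_s+\varepsilon j^2)}{\tau_s}}\,dx\right|+\frac{\kappa_s(y)}2\le H(s,y)+C\sqrt\varepsilon,\tag{A.10}$$
where $C$ does not depend on $s$ or $\varepsilon$.

The function $s\mapsto L_s(\chi_s^0)$ is continuous, nonnegative, and bounded uniformly in $\varepsilon$. By the intermediate value theorem there is $z>0$, also bounded uniformly in $\varepsilon$, such that
$$L_s(\chi_s^0)=z-\varepsilon\quad\text{at }s=s(z).\tag{A.11}$$
Take $Q_n$ from Lemma A.3 with this $z$ and $\kappa=\kappa_s$.

The conditional Kullback–Leibler divergence of one step of $Q_n$ from $\bar P_\theta$ is
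$$\frac{\eta^2\kappa_s^2j^2}{2\theta}+\mathrm{kl}(\tau_{s_n}/\theta)=s_n\{\chi_s^0+o(1)\}j^2.$$
The divergence from $\bar P_\sigma$ is likewise $(1-s_n)\{\chi_s^1+o(1)\}j^2$. Both $o(1)$ terms are uniform in $x$. Also,
$$s_n\sqrt n/\eta=a/z,\qquad (1-s_n)\sqrt n/\eta=zr.$$

For normal laws with variances in a compact subset of $(0,\infty)$, the variance of the log likelihood ratio is at most a constant times its mean. By the first claim of Lemma A.3, the two log likelihood ratios therefore differ from their summed conditional means by $O_p(\sqrt a)$ and $O_p(\sqrt r)$. The second claim now gives, in $Q_n$-probability,
$$\frac1a\log\frac{dQ_n}{d\bar P_\theta}\to\frac{L_s(\chi_s^0)}z=1-\frac\varepsilon z,\qquad \frac1r\log\frac{dQ_n}{d\bar P_\sigma}\to zL_s(\chi_s^1).$$

By (A.10) and (A.11),
$$zL_s(\chi_s^1)\le zH(s(z),y)-z^2+C\sqrt\varepsilon\le K(y)+C\sqrt\varepsilon.$$
Thus (A.9) holds with $B_n=r\{K(y)+(C+1)\sqrt\varepsilon\}$. Let $\varepsilon\to0$ and apply Lemma A.1. ∎

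**PROOF OF THEOREM 3.2.** Take $y=0$ and $\theta=v(0)$. Let $Q_n$ give $Y_i$ the conditional density
$$p_\theta(\zeta)\{1-\tfrac12j(x_{i-1})\operatorname{sign}\zeta\}.$$
Under $Q_n$, the vector $(Y_1^2,\dots,Y_n^2)$ has the same law as under $\bar P_\theta$. By (A.4) and the size assumption, $E_{Q_n}(1-\phi_n)\ge\delta$ for some $\delta>0$ and all large $n$.

The conditional mean of $Y_i$ is $-\sqrt{\theta/(2\pi)}\,j(x_{i-1})$, and its conditional second moment is $\theta$. The argument for (A.8) therefore gives $E_{Q_n}\sum_ij(x_{i-1})^2\le C\sqrt n$.

The function $\log(p_\theta/p_v)$ is even. So the divergence of one step of $Q_n$ from $\bar P_\sigma$ equals its divergence from $p_\theta$ plus $\mathrm{kl}(\theta/v)$. Both terms are at most $Cj^2$. Hence $\mathrm{KL}(Q_n\|\bar P_\sigma)\le C\sqrt n$.

By the data processing inequality,
$$C\sqrt n\ge\delta\log\frac1{\bar E_\sigma(1-\phi_n)}-\log2 .$$
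Lemma A.1 with $c_n=\sqrt n$ completes the proof. ∎
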